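# Optimal Score Accuracy for Generative Modelling along Heavy-Tailed Diffusion Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a distribution can be sampled from approximate scores of its Student's $t$ diffusion path. Suppose that the data have second moment $\mathcal O(d)$, the base distribution has $\alpha>2$ degrees of freedom, and every score is known to $L^2$ accuracy $\delta$. The analysis of diffusion annealed Langevin Monte Carlo (DALMC) by Cordero-Encinar, Akyildiz and Duncan then gives a Kullback–Leibler (KL) error of $\mathcal O(\delta\sqrt d)$. We prove that no choice of schedule or running time improves this rate. We also prove that, for $d\delta^2\le 1/2$, the minimax error over *all* samplers has exact order
$$(d\delta^2)^{\alpha/(\alpha+2)}\log\frac1{d\delta^2}.$$
Thus accuracy of order $d^{-1/2}$ is necessary even with unlimited computation, whereas the error for Gaussian paths depends only logarithmically on $d$. If the base has independent Student's $t$ coordinates, the necessary and sufficient accuracy becomes $d^{-1/\alpha}$, up to a logarithmic factor. The minimax lower bounds come from an explicit pair of smooth distributions. The matching upper bounds come from a de Bruijn inequality for Student's $t$ noise.

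## 1 Introduction

Score-based generative models learn the scores of noisy versions of a data distribution and use them to produce samples [Song and Ermon, 2019]. Training controls the score error in $L^2$. With Gaussian noise, this control transfers to the samples at almost no cost: an error $\delta$ at each noise level gives KL error $\mathcal O(\delta^2\log(d/\delta^2))$ for the reverse diffusion [Chen et al., 2023, Benton et al., 2024].

Heavy-tailed noise has been proposed as a way to model extreme events [Pandey et al., 2024]. Cordero-Encinar et al. [2025] study the interpolation
$$X_\lambda=\sqrt\lambda\,X+\sqrt{1-\lambda}\,Z,\qquad \lambda\in[0,1],\tag{1}$$
between data $X\sim\pi$ and independent noise $Z\sim\nu$. They run Langevin dynamics on the scores of this path and obtain iteration bounds of the same form for Gaussian and Student's $t$ noise. To reach KL error $\varepsilon^2$, their bound requires $\delta\lesssim\varepsilon^2/\sqrt d$.

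For Gaussian noise, the reverse diffusion removes the factor $\sqrt d$ and one power of $\varepsilon$, up to a logarithm. In this work we ask whether a better analysis, or a better sampler, can do the same for Student's $t$ noise.

**Contributions**

- We find the minimax KL error for the isotropic Student's $t$ path, up to constants depending only on $\alpha$ (Theorem 3.4). Up to a logarithmic factor, the necessary and sufficient score accuracy is $\varepsilon^{1+2/\alpha}/\sqrt d$. The requirement above is therefore optimal in $d$ among all samplers, and its exponent in $\varepsilon$ is the best one valid for every $\alpha>2$.
- We solve the same problem when the base consists of independent Student's $t$ blocks. Independent coordinates replace $d^{-1/2}$ by $d^{-1/\alpha}$ (Corollary 3.5). For the isotropic base with growing $\alpha$, the threshold is $\sqrt{\alpha/d}$ up to a factor $\log\alpha$ (Theorem 3.6).
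- We construct a single target and score approximation on which DALMC has error $\gtrsim\delta\sqrt d$ for every schedule, every number of steps and all step sizes at most $1/d$ (Theorem 4.1).

Section 2 sets up the problem. Section 3 treats arbitrary samplers and Section 4 treats DALMC. Section 5 reviews earlier work, and the proofs are in the appendices.

**Notation.** Throughout, $\alpha>2$, $a=\alpha/2$ and $\beta=\alpha/(\alpha+2)$, so that $1/\beta=1+1/a$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\alpha$. We write $I$ for mutual information, $\|\xi\|_2^2=\mathbb E\|\xi\|^2$, and
$$H^2(\mu,\mu')=\int(\sqrt\mu-\sqrt{\mu'})^2,\qquad \mathrm{FI}(\mu\|\mu')=\int\mu\,\Big\|\nabla\log\frac\mu{\mu'}\Big\|^2 .$$
Recall that $H^2\le\mathrm{KL}$.

## 2 Generative Modelling from Approximate Scores

### 2.1 Diffusion Paths

Let $\nu_k(x)\propto(1+\|x\|^2/\alpha)^{-(\alpha+k)/2}$ be the Student's $t$ density on $\mathbb R^k$. It is the law of $\sqrt W G$, where $G\sim\mathcal N(0,I_k)$ and $a/W\sim\mathrm{Gamma}(a,1)$ are independent. We consider the bases
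$$\nu=\nu_k^{\otimes n},\qquad d=nk.$$
The *isotropic* case $k=d$ is that of Cordero-Encinar et al. [2025, Section 4], with $\sigma=1$. The case $k=1$ gives independent coordinates. The diffusion path of $\pi$ is the family $(\mu_\lambda)$ of laws of (1).

### 2.2 Annealed Langevin Dynamics

Given approximate scores $s=(s_\lambda)$, a schedule $(\lambda_l)$ and step sizes $(h_l)$, DALMC draws $x_0\sim\nu$ and iterates
$$x_{l+1}=x_l+h_l\,s_{\lambda_l}(x_l)+\sqrt{2h_l}\,\xi_l,\qquad 0\le l<M,\tag{2}$$
with independent standard Gaussian $\xi_l$.

### 2.3 Initial Assumptions

**H1.** For every $\lambda\in[0,1)$, $\ \int\mu_\lambda\|s_\lambda-\nabla\log\mu_\lambda\|^2\le\delta^2$.

**H2.** The data satisfy $\mathbb E\|X\|^2\le4\,\mathbb E\|Z\|^2=4d\alpha/(\alpha-2)$.

Take the total time in (2) to be $1/\kappa$. Under H1, the accumulated score error $\varepsilon_{\rm score}^2$ in Cordero-Encinar et al. [2025, Theorem 4.3] is at most $\delta^2/\kappa$. As $M\to\infty$, their KL bound for smooth data becomes
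$$\mathcal O\big(\kappa d+\delta^2/\kappa\big),\quad\text{which is }\mathcal O(\delta\sqrt d)\text{ for the best }\kappa.\tag{3}$$
We use (3) only for comparison.

A *sampler* is any rule that assigns an output law $Q$ to the field $s$. It knows $\alpha,k,d,\delta$, may inspect $s$ everywhere, and has no computational constraints. Let $\mathcal C(s,\delta)$ be the set of laws $\pi$ for which H1 and H2 hold. The best worst-case error of a sampler is
$$\mathcal R(\delta)=\sup_{s:\ \mathcal C(s,\delta)\neq\emptyset}\ \inf_Q\ \sup_{\pi\in\mathcal C(s,\delta)}\mathrm{KL}(\pi\|Q).$$

## 3 Heavy-Tailed Diffusion Paths

### 3.1 Analysis of the Heavy-Tailed Diffusion Path

**Radial structure of the scores.** For a large family of targets, the leading part of the score depends on neither the target nor the noise level.

**Lemma 3.1.** *Take the base $\nu_k$, and let $\pi$ be the law of $\sqrt U Z'$, where $U\ge1$ is independent of $Z'\sim\nu_k$. Represent $\mu_\lambda$ as the law of $X_\lambda=\sqrt VG$, where*
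$$V=\lambda UW'+(1-\lambda)W,$$
*$W'$ is a copy of $W$, and $U,W,W',G$ are independent. Put $\ell=\alpha(1/W+1/W'-2)$. For all $\lambda\in[0,1]$ and $x\ne0$,*
$$\nabla\log\mu_\lambda(x)=\frac{x}{\|x\|^2}\big(-k+\mathbb E[\ell\mid X_\lambda=x]\big).\tag{4}$$
*If $k\ge3$, the field $s^\star(x)=-kx/\|x\|^2$ satisfies H1 with $\delta^2=4(\alpha+2)/(k-2)$.*

The proof is in Appendix B.1. In the isotropic case, one fixed field is thus $\mathcal O(d^{-1/2})$-accurate along the whole path for both $Z'$ and $2Z'$. This already forces a constant sampling error at that accuracy.

**Outliers hidden by the noise.** The sharp dependence on $\delta$ needs a finer example. We compare the base with a copy of it contaminated at dyadic scales.

**Proposition 3.2.** *Let $k,N\ge1$ and $p=2^{-N}$. With $Z'\sim\nu_k$, define*
$$\pi^0=\nu_k,\qquad \pi^1=(1-Np)\,\nu_k+p\sum_{j=1}^N\mathrm{Law}(2^{j/2}Z').$$
*Both laws satisfy H2, and their diffusion paths with base $\nu_k$ satisfy*
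$$\sup_{\lambda\in[0,1]}\mathrm{FI}(\mu^0_\lambda\|\mu^1_\lambda)\lesssim \frac{p^{1/\beta}}k .$$
*For $N\ge N_0(\alpha)$, we also have $H^2(\pi^0,\pi^1)\gtrsim Np$.*

The proof is in Appendix B.2. The intuition for the exponent is that the noise tail has mass $p$ at squared radius about $kp^{-2/\alpha}$. At smaller radii the noise swamps the outliers, and at larger radii the clean law has little mass. At the crossover, (4) suggests a score difference of order $1/\|x\|$, which costs $p/(kp^{-2/\alpha})$.

These targets are regular. The score of a finite mixture is an average of the component scores. Its Jacobian is an average of their Jacobians plus their covariance. Hence $\pi^0$ and $\pi^1$ have bounded, Lipschitz scores, uniformly in $N$. This is assumption A8 of Cordero-Encinar et al. [2025].

**Loss of information along the path.** We next show that no example hides more. Let $\Theta$ take finitely many values, let $X$ be any random vector in $\mathbb R^d$, and let $Z\sim\nu$ be independent of $(\Theta,X)$. For $r>0$ put $Y_r=X+rZ$. Write $\rho$ for its density and $\rho_\theta$ for its density given $\Theta=\theta$. Define
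$$F(r)=I(\Theta;Y_r),\qquad g_r=\nabla\log\rho_\Theta(Y_r)-\nabla\log\rho(Y_r).$$
For Gaussian noise, de Bruijn's identity gives $-rF'(r)=r^2\|g_r\|_2^2$. The following inequality takes its place.

**Theorem 3.3.** *For $\nu=\nu_k^{\otimes n}$, the function $F$ is continuously differentiable and*
$$0\le-rF'(r)\lesssim n\left(\frac{k\,r^2\|g_r\|_2^2}{n}\right)^{\beta}.$$

The proof, in Appendix B.3, splits the noise into many exchangeable pieces. Revealing one piece adds little information about $\Theta$. By exchangeability, this limits how much $\Theta$ can move the posterior mean of the whole noise.

### 3.2 Analysis of the Minimax Error

Our main result combines the last two statements.

**Theorem 3.4.** *Let $\nu=\nu_k^{\otimes n}$ and $\eta=k\delta^2/n$. If $0<\eta\le1/2$, then*
$$\mathcal R(\delta)\asymp n\,\eta^{\alpha/(\alpha+2)}\log\frac1\eta .$$
*In particular, for the isotropic base in any dimension and $d\delta^2\le1/2$,*
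$$\mathcal R(\delta)\asymp(d\delta^2)^{\alpha/(\alpha+2)}\log\frac1{d\delta^2}.$$

See Appendix B.4 for the proof. In the lower bound, the sampler receives the exact scores of a smooth distribution. Requiring the learnt field to be a gradient, or to be consistent across noise levels, therefore does not help. In the isotropic case only the two targets of Proposition 3.2 are used, so the same rate holds in squared Hellinger distance.

Since $\mathcal R$ is non-decreasing, inverting the rate gives the required score accuracy.

**Corollary 3.5.** *For $0<\varepsilon\le\varepsilon_0(\alpha)$,*
$$\sup\{\delta:\mathcal R(\delta)\le\varepsilon^2\}\asymp\frac1{\sqrt k\;n^{1/\alpha}}\left(\frac{\varepsilon}{\sqrt{\log(n/\varepsilon)}}\right)^{1+2/\alpha}.$$

The table summarises the comparison, omitting logarithms.

| Base and sampler | Score accuracy for KL error $\varepsilon^2$ |
|---|---|
| Gaussian, reverse diffusion (known) | $\varepsilon$ |
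| Independent Student's $t$ coordinates, optimal sampler | $\varepsilon^{1+2/\alpha}d^{-1/\alpha}$ |
| Isotropic Student's $t$, optimal sampler | $\varepsilon^{1+2/\alpha}d^{-1/2}$ |
| Isotropic Student's $t$, DALMC (by (3) and Theorem 4.1) | $\varepsilon^2d^{-1/2}$ |

### 3.3 Analysis for a Growing Tail Index

The base approaches a Gaussian as $\alpha\to\infty$. The next result, proved in Appendix B.5, shows how large $\alpha$ must be before the dimension factor disappears.

**Theorem 3.6.** *There are absolute constants $c,C>0$ such that, for the isotropic base, $3\le\alpha\le d$ and $0<\delta\le1$,*
$$c\min\Big\{1,\frac{d\delta^2}\alpha\Big\}\le\mathcal R(\delta)\le C\sqrt{\frac{d\delta^2}{\alpha}}\,\log\alpha .$$
*Moreover, every sampler has worst-case total variation error at least $c\min\{1,\delta\sqrt{d/\alpha}\}$.*

Tolerating a score error that is independent of the dimension thus requires of order $d$ degrees of freedom.

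## 4 Analysis of the Heavy-Tailed DALMC Algorithm

For fixed $\alpha$, the minimax rate is smaller than (3). Retuning DALMC cannot close this gap.

**Theorem 4.1.** *Take the isotropic base and $0<\delta\sqrt d\le c_0(\alpha)$. There exist a mixture $\pi$ of two Student's $t$ distributions and a field $s$, satisfying H1 and H2, with the following property. For every $M$, every sequence $\lambda_l\in[0,1]$ and all step sizes $h_l\le1/d$, the output law $Q$ of (2) satisfies*
$$\mathrm{KL}(\pi\|Q)\gtrsim\delta\sqrt d .$$

The proof is in Appendix C. The schedule need not be monotone and may be chosen with knowledge of $\pi$. The target again has a bounded, Lipschitz score. The step sizes of Cordero-Encinar et al. [2025] are $\mathcal O(\varepsilon^4/d^2)$, so they lie in the range covered.

## 5 Related Work

**Identification from approximate scores.** The closest work to our formulation is Giapitzakis et al. [2026], who ask how well uniformly accurate Gaussian-path scores identify the data. Under a Poincaré inequality with constant $K$, they obtain total variation error $\mathcal O(\delta\sqrt{1+\log(1+K)})$ and a nearly matching two-point lower bound. The polynomial dependence on $d$ and the exponent $\alpha/(\alpha+2)$ do not occur in that setting.

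A single unsmoothed score is known to be insensitive to mixture weights [Wenliang and Kanagawa, 2020], and Cao et al. [2026] and Gu et al. [2026] give negative results for sampling from it. Gaussian annealing restores the weights [Dennehy et al., 2026]. In our examples the scores are close at every noise level. Xun and Price [2026] bound the number of score queries, which we leave unrestricted.

**Heavy-tailed diffusion models.** Deasy et al. [2021] use annealed Langevin dynamics with non-Gaussian noise. Pandey et al. [2024] use Student's $t$ noise and learn the denoiser. For this noise the denoiser and the score are no longer related by Tweedie's formula, and our lower bounds concern the score. Cherkaoui et al. [2026] analyse a particular sampler with stable noise and prove lower bounds for separate terms of its error. We know of no earlier bound on the error of all samplers that use Student's $t$ scores.

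**Annealed Langevin dynamics.** The bound (3) builds on the action method of Guo et al. [2024]. Later convergence analyses include Cattiaux et al. [2025], Habring and Zach [2026] and Nitanda et al. [2026].

**De Bruijn identities.** Writing an entropy derivative as the inner product of a score difference and a posterior-mean difference is a known device. See Johnson [2013] for stable laws and Albergo et al. [2023] for transport equations. Our identity (12) is of this kind. Toranzo et al. [2016] derive other identities for noise densities that solve a second-order equation. The new step in Theorem 3.3 is (14), which bounds the posterior-mean difference by the entropy derivative itself.

## 6 Conclusions

Approximate Student's $t$ scores determine the data less well than approximate Gaussian scores, and Theorem 3.4 gives the exact order of the loss. For the isotropic base, the existing DALMC guarantee already has the best possible dimension dependence in its score requirement. Other samplers can improve the dependence on $\varepsilon$ only to $\varepsilon^{1+2/\alpha}$. A base with independent coordinates also improves the dependence on $d$.

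Our minimax upper bounds are information-theoretic. Whether an efficient sampler attains them is left open, as is the exact rate in total variation.

## A Background

**Capacity.** We recall a classical minimax identity with its short proof.

**Lemma A.1** [Kemperman, 1974]. *For a non-empty set $\mathcal C$ of probability measures,*
$$\inf_Q\sup_{\pi\in\mathcal C}\mathrm{KL}(\pi\|Q)=\sup I(\Theta;X).$$
*The supremum is over finitely valued $\Theta$ such that every conditional law of $X$ given $\Theta$ lies in $\mathcal C$.*

*Proof.* If $\bar\pi$ is the law of $X$, then $\mathbb E\,\mathrm{KL}(\pi_\Theta\|Q)=I(\Theta;X)+\mathrm{KL}(\bar\pi\|Q)$. This proves "$\ge$".

Suppose the right side is $K<\infty$, and choose priors with informations $I_i\to K$ and marginals $Q_i$. Mixing priors $i$ and $j$ equally and applying the same identity gives, with $\bar Q=(Q_i+Q_j)/2$,
$$\mathrm{KL}(Q_i\|\bar Q)+\mathrm{KL}(Q_j\|\bar Q)\le 2K-I_i-I_j.$$
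By Pinsker's inequality, $Q_i$ converges in total variation to some $Q$. Adding $\pi\in\mathcal C$ to prior $i$ with weight $t$ gives $K\ge(1-t)I_i+t\,\mathrm{KL}(\pi\|(1-t)Q_i+t\pi)$. Let $i\to\infty$ and then $t\to0$. Lower semicontinuity yields $\mathrm{KL}(\pi\|Q)\le K$. ∎

**Student's $t$ distributions.** The density of $\tau W$ is
$$f_\tau(w)=c_a\,\tau^aw^{-a-1}e^{-a\tau/w}\,\mathbf 1_{w>0}.$$
Thus $\mathbb P(W>t)\lesssim t^{-a}$, and $1/W$ has all moments. Each positive moment of $\|G\|^2/k$ is bounded uniformly in $k$, and $\mathbb P(\|G\|^2>k)$ is bounded below. Consequently, for $Z\sim\nu_k$ and $t>0$,
$$\mathbb P(\|Z\|^2>kt)\lesssim t^{-a},\qquad\mathbb P(\|Z\|^2>4k)\gtrsim1.\tag{5}$$
The score $\psi=\nabla\log\nu_k$ satisfies $\psi(Z)=-\mathbb E[Z/W\mid Z]$ and $\|\psi\|\le(\alpha+k)/(2\sqrt\alpha)$.

**Lemma A.2.** *The laws of $W$ and $Z\sim\nu_k$ are infinitely divisible. For $0<c<1$, the convolution power $\nu_k^{*c}$ is the law of $cZ$ plus an independent random vector.*

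*Proof.* Write $\mathbb E e^{-zW/(2\alpha)}=e^{-\phi(z)}$. This transform is proportional to $z^{a/2}K_a(\sqrt z)$, and the characteristic function of $Z$ is $e^{-\phi(\alpha\|\xi\|^2)}$. We use two published facts about the Bessel functions $K_a,J_a,Y_a$. The first is the formula of Grosswald [1976] and Ismail [1977], in which $\pi$ denotes the number:
$$\phi'(z)=\frac{K_{a-1}(\sqrt z)}{2\sqrt z\,K_a(\sqrt z)}=\int_0^\infty\frac{u(x)}{z+x^2}\,dx,\qquad u(x)=\frac{2}{\pi^2x\,(J_a(x)^2+Y_a(x)^2)} .$$
The second is that $x(J_a(x)^2+Y_a(x)^2)$ decreases to $2/\pi$ on $(0,\infty)$ when $a>1/2$ [Watson, 1944, §13.74].

Hence $u$ is bounded and increasing, and $\phi(z)=\int_0^\infty\log(1+z/x^2)u(x)\,dx$. A change of variables gives
$$c\phi(z)-\phi(c^2z)=c\int_0^\infty\log(1+z/x^2)\,\big(u(x)-u(cx)\big)\,dx.$$
Both $\phi$ and this difference are Bernstein functions vanishing at zero, so they are Laplace exponents of non-negative infinitely divisible variables. If $S$ has the second exponent, an independent copy of $\sqrt{2\alpha S}\,G$ is the required vector. ∎

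## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

Let $\varphi_v$ be the density of $\mathcal N(0,vI_k)$, so that $\mu_\lambda=\mathbb E\varphi_V$. Since $V$ is linear in $(W,W')$,
$$x\cdot\nabla\varphi_V+k\varphi_V=-2V\,\partial_v\varphi_v\big|_{v=V}=-2(W\partial_W+W'\partial_{W'})\varphi_V .$$
Take expectations and integrate by parts, using $(wf_1(w))'=a(1/w-1)f_1(w)$. There are no boundary terms, because $\varphi_v(x)$ is bounded in $v$ for $x\neq0$. We obtain
$$x\cdot\nabla\mu_\lambda+k\mu_\lambda=\mathbb E[\ell\varphi_V].$$
As $\mu_\lambda$ is radial, this is (4).

By Jensen's inequality, the squared error of $s^\star$ is at most $\mathbb E[\ell^2/\|X_\lambda\|^2]=\mathbb E[\ell^2/V]/(k-2)$. Convexity and $U\ge1$ give $1/V\le\lambda/W'+(1-\lambda)/W$. The variable $\Gamma=a(1/W+1/W')$ has law $\mathrm{Gamma}(\alpha,1)$, and $\ell=2(\Gamma-\alpha)$. By symmetry in $W$ and $W'$,
$$\mathbb E[\ell^2/V]\le\mathbb E[\ell^2\Gamma]/\alpha=4(\alpha+2).\qquad∎$$

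We record one more property. Given $U$, the law $\mu_\lambda$ is a convolution with a dilation of $\nu_k$ by a factor of at least $1/\sqrt2$. The bound on $\psi$ therefore gives
$$\|\nabla\log\mu_\lambda\|\le(\alpha+k)/\sqrt{2\alpha}.\tag{6}$$

### B.2 Proof of Proposition 3.2

Put $q=Np\le1/2$ and $y_*=p^{-1/a}$, and write $y=\|x\|^2/k$. Since $p\sum_{j\le N}2^j\le2$, H2 holds.

**Separation.** Let $A=\{y>y_*\}$. At least $(1-1/a)N$ indices $j\le N$ satisfy $2^j\ge y_*$. By (5), $\pi^0(A)\lesssim p$ and $\pi^1(A)\gtrsim Np$. For large $N$,
$$H^2(\pi^0,\pi^1)\ge\big(\sqrt{\pi^1(A)}-\sqrt{\pi^0(A)}\big)^2\gtrsim Np.$$

Now fix $\lambda\in[0,1]$. For $0\le j\le N$ let
$$V_j=\lambda2^jW'+(1-\lambda)W,\qquad\tau_j=\lambda2^j+1-\lambda\ge1.$$
Let $m_j$ be the density of $V_j$ and $\rho_j$ the density of $X_j=\sqrt{V_j}G$. Then $\mu^0_\lambda=\rho_0$ and $\mu^1_\lambda=(1-q)\rho_0+p\sum_j\rho_j$. All sums over $j$ run from $1$ to $N$.

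For exponents $b,b'>0$ depending only on $\alpha$, and every $v>0$,
$$\sum_j\min\{(\tau_j/v)^b,(v/\tau_j)^{b'}\}\lesssim Nv^{-b}+1.\tag{7}$$
Indeed, indices with $\lambda2^j\le1$ have $\tau_j\le2$. The others have $\tau_j\asymp\lambda2^j$ and contribute two geometric series.

**Step 1: the mixing densities.** We claim that
$$\sum_jm_j(v)\lesssim(N+v^a)\,m_0(v)\quad\text{for all }v>0.\tag{8}$$
The variable $V_j/\tau_j$ is a convex combination of $W$ and $W'$. Its density is $\lesssim1$, because one coefficient is at least $1/2$. It is also $\lesssim v^{-a-1}$, as we see by splitting the convolution at $v/2$. Hence
$$v^{a+1}m_j(v)\lesssim v^a\min\{(\tau_j/v)^a,\ v/\tau_j\}.$$

For $v\ge1/4$ we have $m_0(v)\asymp v^{-a-1}$. For the lower bound, assume $\lambda\le1/2$ by symmetry and restrict $m_0(v)=\mathbb Ef_{1-\lambda}(v-\lambda W')$ to the event $W'\le1/4$. Together with (7), this proves (8) for $v\ge1/4$.

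On the region $w\le1/4$, $\tau\ge1/2$, the function $f_\tau(w)$ is non-decreasing in $w$ and non-increasing in $\tau$. If $\lambda\le1/2$, write $m_j(v)=\mathbb Ef_{1-\lambda}(v-\lambda2^jW')$. Otherwise write $m_j(v)=\mathbb Ef_{\lambda2^j}(v-(1-\lambda)W)$. In both cases $m_j(v)\le m_0(v)$ for $v\le1/4$, which completes (8).

**Step 2: the posterior weight of the outliers.** Fix $x$. Under $t=1/(4v)$, the normalised measure $v^{-1}\varphi_v(x)\,dv$ on $(1/4,\infty)$ has density proportional to $t^{k/2-1}e^{-2\|x\|^2t}$ on $(0,1)$. Integrating the derivative of $t^{k/2}(1-t)e^{-2\|x\|^2t}$ gives
$$k/2=\mathbb E\big[(k/2+1)t+2\|x\|^2t(1-t)\big].$$
Thus $\mathbb Et\ge1/(3+4y)$, and Jensen's inequality gives $\mathbb Et^a\ge(3+4y)^{-a}$. Since $m_0(v)\asymp v^{-a-1}$ on this range,
$$\int_{1/4}^\infty v^am_0(v)\varphi_v(x)\,dv\lesssim(1+y)^a\int_{1/4}^\infty m_0(v)\varphi_v(x)\,dv .$$
Integrating (8) against $\varphi_v(x)$ now gives $\sum_j\rho_j\lesssim(N+y^a)\rho_0$. Define $\omega_j=p\rho_j/\mu^1_\lambda$ and $\omega=\sum_j\omega_j\le1$. As $\mu^1_\lambda\ge\rho_0/2$,
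$$\omega(x)\lesssim q+\chi(y),\qquad\chi(y)=\min\{1,(y/y_*)^a\}.\tag{9}$$

**Step 3: the Fisher information.** We have
$$\nabla\log\mu^1_\lambda-\nabla\log\rho_0=\sum_j\omega_j(\nabla\log\rho_j-\nabla\log\rho_0).$$
Let $\Omega=\{y>0\}$ if $k\ge3$, and $\Omega=\{y>1\}$ if $k\le2$. In the second case, (6) and (9) show that the complement of $\Omega$ contributes $\lesssim q^2$ to the Fisher information.

Put $L_j(x)=\mathbb E[\ell\mid X_j=x]$. By (4) and Cauchy–Schwarz, the squared score difference is at most
$$2\|x\|^{-2}\Big(\omega^2L_0^2+\omega\sum_j\omega_jL_j^2\Big).$$
Write $y_j=\|X_j\|^2/k$. Using $\rho_0\omega_j\le2p\rho_j$, conditional Jensen and (9), we obtain
$$k\,\mathrm{FI}(\mu^0_\lambda\|\mu^1_\lambda)\lesssim q^2+\mathbb E\Big[\ell^2\,\frac{q^2+\chi(y_0)^2}{y_0};X_0\in\Omega\Big]+p\sum_j\mathbb E\Big[\ell^2\,\frac{q+\chi(y_j)}{y_j};X_j\in\Omega\Big].\tag{10}$$

The variable $S_j=y_j/\tau_j$ lies between $\min(W,W')\|G\|^2/k$ and $\max(W,W')\|G\|^2/k$. Uniformly in $j$, $\lambda$ and $k$, it satisfies
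$$\mathbb E[1+\ell^2;\,S_j>t]\lesssim t^{-a},\qquad\mathbb E[\ell^2S_j^{a-1}]\lesssim1,\qquad\mathbb E[\ell^2S_j^{-1/4}]\lesssim1.\tag{11}$$
For the first bound, $\ell^2\lesssim1+W'^{-2}$ on $\{W>1\}$, so $\mathbb E[1+\ell^2;W>t]\lesssim t^{-a}$ for all $t>0$. The same holds for $W'$, and we then condition on $G$. The second bound follows by integrating the first. The third uses the moments of $1/W$ and $\sup_k\mathbb E(\|G\|^2/k)^{-1/4}<\infty$.

We also have $\mathbb E[\ell^2/y_j;X_j\in\Omega]\lesssim1$. For $k\ge3$ this follows from $\mathbb E[k/\|G\|^2]\le3$, and for $k\le2$ it follows from the definition of $\Omega$. The terms of (10) that contain $q$ therefore total $\lesssim q^2$.

Next, $\chi(y)^2/y\le y_*^{-2a}\min(y,y_*)^{2a-1}$. Since $\tau_0=1$ and $a>1$, (11) gives
$$\mathbb E[\ell^2\chi(y_0)^2/y_0]\lesssim y_*^{-2a}\int_0^{y_*}t^{a-2}\,dt\lesssim p^{1+1/a}.$$
Finally, $\chi(y)/y\le y_*^{-1}\min\{(y/y_*)^{a-1},(y_*/y)^{1/4}\}$. By (11) and (7),
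$$p\sum_j\mathbb E[\ell^2\chi(y_j)/y_j]\lesssim p\,y_*^{-1}(Ny_*^{1-a}+1)=pq+p^{1+1/a}.$$
Since $pq\le q^2=N^24^{-N}\lesssim p^{1+1/a}$, the proposition follows. ∎

### B.3 Proof of Theorem 3.3

Give each block its own noise level: $Y=(X^i+r_iZ^i)_{i\le n}$ and $F(r_1,\dots,r_n)=I(\Theta;Y)$. Let $g^i$ be block $i$ of the score difference. For a square-integrable random vector $\xi$, put
$$\Delta\xi=\mathbb E[\xi\mid Y,\Theta]-\mathbb E[\xi\mid Y],$$
so that $\|\Delta\xi\|_2\le\|\xi\|_2$. Differentiating the convolution gives $r_ig^i=\Delta\psi(Z^i)$.

**Step 1: the derivative.** The logarithmic derivatives of $r^{-k}\nu_k(y/r)$ in $y$ and $r$ are bounded, locally uniformly in $r>0$. The same is then true for $\rho$ and each $\rho_\theta$. We may therefore differentiate $F=\mathbb E\log(\rho_\Theta/\rho)(Y)$ under the expectation, and the partial derivatives are continuous. The terms from differentiating the densities in $r_i$ have mean zero. Since $\mathbb E[g^i\mid Y]=0$, what remains is
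$$D_i:=-r_i\partial_{r_i}F=-r_i\,\mathbb E\langle g^i,Z^i\rangle=-r_i\,\mathbb E\langle g^i,\Delta Z^i\rangle.\tag{12}$$

**Step 2: one piece of the noise.** Fix $i$ and an integer $N\ge2$. By infinite divisibility, we may write $Z^i=\sum_{j=1}^N\xi_j$. Here $\xi_j=\sqrt{W_j}G_j$, the $W_j$ are i.i.d. with sum $W$, and the $G_j$ are independent standard Gaussians.

Let $Y'$ be $Y$ with $r_i\xi_N$ subtracted from block $i$. As $\xi_N$ is independent of $(\Theta,Y')$,
$$I(\Theta;\xi_N\mid Y)=I(\Theta;Y')-I(\Theta;Y).$$
Apply Lemma A.2 with $c=1-1/N$. By data processing, $I(\Theta;Y')$ is at most the value of $F$ with $r_i$ replaced by $cr_i$. Hence
$$0\le\limsup_{N\to\infty}N\,I(\Theta;\xi_N\mid Y)\le D_i.\tag{13}$$

**Step 3: the whole noise.** Let $T=\sum_j\|\xi_j\|^2$. Let $B$ be the average of the four variables
$$\mathbb E[T\mid Y,\Theta],\quad\mathbb E[T\mid Y],\quad\mathbb E[\|Z^i\|^2\mid Y,\Theta],\quad\mathbb E[\|Z^i\|^2\mid Y].$$
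Given the $W_j$, the variable $T$ is a convex combination of the variables $W\|G_j\|^2$. Jensen's inequality, applied to this combination and to the conditional expectations, and (5) give
$$\mathbb E(B-t)_+\le\mathbb E(\|Z^i\|^2-t)_+\lesssim k^at^{1-a}\qquad(t>0).$$

For any laws $P,P'$ with finite second moments, Cauchy–Schwarz gives
$$\Big\|\int\xi\,d(P-P')\Big\|^2\le2H^2(P,P')\int\|\xi\|^2\,d(P+P').$$
Apply this to the laws $P$ and $P'$ of $\xi_N$ given $(Y,\Theta)$ and given $Y$, respectively. Let $K=\mathrm{KL}(P\|P')$, so that $\mathbb EK=I(\Theta;\xi_N\mid Y)$. Under either conditioning the $\xi_j$ are exchangeable. Thus $\Delta Z^i=N\Delta\xi_N$, and the conditional means of $\|\xi_N\|^2$ are those of $T/N$. It follows that $\|\Delta Z^i\|^2\le8NKB$.

Conditional Jensen also gives $\|\Delta Z^i\|^2\le8B$. Combining the two bounds,
$$\|\Delta Z^i\|^2\le8\min(NK,1)\,B\le8\big(tNK+(B-t)_+\big).$$
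Take expectations and let $N\to\infty$. By (13), $\|\Delta Z^i\|_2^2\lesssim tD_i+k^at^{1-a}$. If $D_i>0$, the choice $t=kD_i^{-1/a}$ yields
$$\|\Delta Z^i\|_2^2\lesssim k\,D_i^{1-1/a}.\tag{14}$$

By (12) and Cauchy–Schwarz, $D_i^2\lesssim r_i^2\|g^i\|_2^2\,kD_i^{1-1/a}$. Hence $D_i\lesssim(kr_i^2\|g^i\|_2^2)^\beta$, which also holds when $D_i=0$. Set every $r_i=r$, sum over $i$, and use the concavity of $x\mapsto x^\beta$. ∎

### B.4 Proof of Theorem 3.4

**Upper bound.** Fix $s$. By Lemma A.1, it suffices to bound $I(\Theta;X)$ when $\Theta$ is finitely valued and all conditional laws of $X$ lie in $\mathcal C(s,\delta)$.

With $\lambda=1/(1+r^2)$ we have $X_\lambda=\sqrt\lambda\,Y_r$. The field $y\mapsto\sqrt\lambda\,s_\lambda(\sqrt\lambda\,y)$ thus approximates every $\nabla\log\rho_\theta$ with squared error at most $\lambda\delta^2$. The variable $\nabla\log\rho(Y_r)$ is the conditional mean of $\nabla\log\rho_\Theta(Y_r)$ given $Y_r$, so its average squared error is no larger. Therefore
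$$r\|g_r\|_2\le\delta\min(r,1).\tag{15}$$

Lower semicontinuity gives $I(\Theta;X)\le\liminf_{r\to0}F(r)$. As $r\to\infty$, each conditional law of $Y_r/r$ converges to $\nu$ in total variation. The ratios $\rho_\theta/\rho$ are bounded by $1/\mathbb P(\Theta=\theta)$, so $F(r)\to0$.

Since $\Delta Z=-\Delta X/r$, (12) and (15) give $|F'(r)|\le\delta\|X\|_2/r^2$. For every $R\ge1$ we conclude that
$$I(\Theta;X)\le\int_0^R\big(-rF'(r)\big)\frac{dr}r+\frac{\delta\|X\|_2}R.\tag{16}$$
Theorem 3.3 and (15) give $-rF'(r)\lesssim n\eta^\beta\min(r,1)^{2\beta}$, and H2 gives $\delta\|X\|_2\lesssim n\sqrt\eta$. Taking $R=\eta^{-1/2}$,
$$I(\Theta;X)\lesssim n\eta^\beta(1+\log R)+n\eta\lesssim n\eta^\beta\log(1/\eta).$$

**Lower bound.** Let $C_1$ be the constant in the Fisher information bound of Proposition 3.2. Choose the smallest $N\ge N_0$ with $C_12^{-N/\beta}\le\eta$. Then $p\asymp\eta^\beta$ and $N\asymp\log(1/\eta)$.

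Let $s$ be the exact score family of $(\pi^1)^{\otimes n}$. For $\theta\in\{0,1\}^n$, the diffusion path of $\bigotimes_i\pi^{\theta_i}$ is a product. The squared error of $s$ along this path is at most $n\eta/k=\delta^2$. All $2^n$ laws therefore belong to $\mathcal C(s,\delta)$.

Take $\Theta$ uniform and put $\bar\pi=(\pi^0+\pi^1)/2$. By Lemma A.1, the bound $\mathrm{KL}\ge H^2$ and the triangle inequality for $H$,
$$\mathcal R(\delta)\ge\frac n2\big(\mathrm{KL}(\pi^0\|\bar\pi)+\mathrm{KL}(\pi^1\|\bar\pi)\big)\ge\frac n4H^2(\pi^0,\pi^1)\gtrsim n\eta^\beta\log\frac1\eta.\qquad∎$$

### B.5 Proof of Theorem 3.6

All constants in this proof are absolute.

**Upper bound.** Conditional Jensen gives
$$\|Z+\psi(Z)\|_2^2\le d\,\mathbb E[W-2+1/W]=\frac{2d}{\alpha-2}\le\frac{6d}\alpha .$$
Substitute $\Delta Z=-rg_r+\Delta(Z+\psi(Z))$ in (12) and use (15):
$$-rF'(r)\le\min(r,1)\big(\delta^2+\delta\sqrt{6d/\alpha}\big).$$
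Now apply (16) with $R=\sqrt\alpha$, noting that $\|X\|_2^2\le12d$ and $\delta\le1\le\sqrt{d/\alpha}$.

**Lower bound.** Let $P$ and $P'$ be the laws of $Z$ and $2Z$. The univariate Student's $t$ density is bounded below on $[-1,1]$ uniformly in $\alpha\ge3$. Testing the event $|x_1|\le1$ therefore shows that $\mathrm{TV}(P,P')$ is bounded below.

Fix $\lambda$, and let $\rho,\rho'$ be the densities on the two paths. Put
$$\bar\rho=\frac{\rho+\rho'}2,\qquad h=\frac{\rho-\rho'}{\rho+\rho'},\qquad\delta_\star^2=\frac{4(\alpha+2)}{d-2}\le\frac{20\alpha}d.$$
The field $\nabla\log\bar\rho$ minimises the average squared score error for $\rho$ and $\rho'$. Comparing it with $s^\star$ from Lemma 3.1 gives
$$\int\bar\rho\,\frac{\|\nabla h\|^2}{1-h^2}=\tfrac12\mathrm{FI}(\rho\|\bar\rho)+\tfrac12\mathrm{FI}(\rho'\|\bar\rho)\le\delta_\star^2.$$

Let $t=\frac12\min\{1,\delta/\delta_\star\}$ and $\pi^\pm=\frac{1\pm t}2P+\frac{1\mp t}2P'$. These laws satisfy H2, and their paths have densities $\bar\rho(1\pm th)$. For each of them, the field $\nabla\log\bar\rho$ has squared error
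$$t^2\int\bar\rho\,\frac{\|\nabla h\|^2}{1\pm th}\le2t^2\delta_\star^2\le\delta^2.$$
Any output law is at total variation distance at least $t\,\mathrm{TV}(P,P')/2$ from one of $\pi^\pm$. Pinsker's inequality gives the KL bound. ∎

## C Proof of Theorem 4.1

Let $B$ be large in terms of $\alpha$. With $Z'\sim\nu_d$, set
$$\pi=(1-B^{-1})\,\nu_d+B^{-1}\,\mathrm{Law}(\sqrt BZ'),\qquad r_0=\sqrt{Bd},\qquad\gamma=\frac{a\log B}{r_0}.$$
Then H2 holds. Define
$$s_\lambda(x)=\begin{cases}\nabla\log\mu_\lambda(x),&\|x\|\le r_0,\\[2pt]-\Big(\dfrac d{\|x\|}+4\gamma\Big)\dfrac x{\|x\|},&\|x\|>r_0.\end{cases}$$

**Score error.** The second component of $\pi$ has weight $1/B$, and the first obeys (11). Hence $\mathbb E[1+\ell^2;\|X_\lambda\|>r_0]\lesssim1/B$. By (4),
$$\int\mu_\lambda\|s_\lambda-\nabla\log\mu_\lambda\|^2\lesssim\frac{r_0^{-2}+\gamma^2}B\lesssim\frac{\log^2B}{B^2d}.$$
For $\delta\sqrt d\le c_0(\alpha)$, we can therefore choose a large $B$ such that H1 holds and $(\log B)/B\asymp\delta\sqrt d$.

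**A Lyapunov bound.** Let $\Phi(r)=\cosh(\gamma(r-r_0)_+)$. Consider one step of size $h\le1/d$ from a point of norm $r$, and let $r'$ be the norm of the next iterate. Put $b=h\gamma^2\le1$.

The variable $r'$ is a $\sqrt{2h}$-Lipschitz function of a standard Gaussian. Gaussian concentration gives $\mathbb Ee^{\pm\gamma(r'-\mathbb Er')}\le e^b$. Since $\Phi$ is non-decreasing and $\Phi(r)\le\cosh(\gamma(r-r_0))$, for any real $u$,
$$\mathbb Er'\le r_0+u\quad\Longrightarrow\quad\mathbb E\Phi(r')\le e^b\cosh(\gamma u).\tag{17}$$

Suppose first that $r\le r_0$. The drift is $-\mathbb E[1/V\mid X_\lambda=x]\,x$, which points towards the origin. By (6), its norm multiplied by $h$ is at most $(\alpha+1)/\sqrt{2\alpha}\le r_0$. The deterministic part of the step thus stays in the ball of radius $r_0$, and
$$\mathbb Er'\le\sqrt{r_0^2+2hd}\le r_0+hd/r_0.$$
Using (17) and $\cosh t\le e^{t^2/2}$, we get $\mathbb E\Phi(r')\le e^{2b}$.

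Suppose next that $r>r_0$. For large $B$,
$$h(d/r+4\gamma)^2\le2/B+32\gamma^2\le4a\log B\le4\gamma r.$$
Consequently
$$\mathbb Er'^2=r^2-8h\gamma r+h^2(d/r+4\gamma)^2\le r^2-4h\gamma r,$$
and $\mathbb Er'\le(r^2+\mathbb Er'^2)/(2r)\le r-2h\gamma$. Apply (17) and the identity $\cosh(t-2b)=e^{-2b}\cosh t+e^{-t}\sinh2b$ with $t=\gamma(r-r_0)$. This gives
$$\mathbb E\Phi(r')\le e^{-b}\Phi(r)+e^b\sinh2b.$$

In both cases $\mathbb E\Phi(r')\le e^{-b}\Phi(r)+C(1-e^{-b})$ for an absolute constant $C\ge1$. By induction,
$$\mathbb E\big[\Phi(\|x_M\|)\ \big|\ \|x_0\|\le r_0\big]\le C$$
for every schedule and every $M$.

**The missing mass.** Let $A=\{\|x\|>2r_0\}$. Markov's inequality and (5) give
$$Q(A)\le\nu_d(\|x\|>r_0)+\frac C{\cosh(a\log B)}\lesssim B^{-a},\qquad\pi(A)\gtrsim B^{-1}.$$
Since $a>1$, data processing on the partition $\{A,A^c\}$ yields, for large $B$,
$$\mathrm{KL}(\pi\|Q)\ge\pi(A)\Big(\log\frac{\pi(A)}{Q(A)}-1\Big)\gtrsim\frac{\log B}B\asymp\delta\sqrt d.\qquad∎$$
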